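# All Equilibria of the Announcement Game: Best and Worst System Losses with Identical Validators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an optimistic rollup, an aggregator announces a block and each validator decides whether to pay to check it. Liu and Zeng modeled this as an announcement game and ranked by system loss the equilibria in which all active validators verify with the same probability. We extend their main theorem to all Nash equilibria. We assume identical validators with fixed deposits, and a verification cost below the exact threshold at which an always-attacking equilibrium appears. We list and count the equilibria, and we order those with the same number of active validators. The equilibrium in which all validators mix equally is the worst. The best is one of two identified candidates, selected by a threshold on one parameter, and it can be asymmetric. We also give a sharp bound on the ratio of the worst loss to the best.

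**Keywords:** Optimistic Rollup · Announcement Game · Asymmetric Equilibrium

## 1 Introduction

Many systems accept a public claim unless somebody refutes it in time. Optimistic rollups work in this way: a block becomes final if no fraud proof arrives during the challenge period. Checking a block is costly, and a successful challenge is possible only when the block is invalid. In equilibrium, therefore, some invalid blocks become final.

The announcement game of Liu and Zeng [1] describes this situation with two roles.

- **Aggregator:** proposes a valid block, or attacks by proposing an invalid one.
- **Validator:** verifies the block at a cost, or free-rides. Verifiers who expose an attack share a bounty, and the free-riders are then penalized.

Call a validator *active* if it verifies with positive probability. The main theorem of [1] concerns *symmetric* equilibria, in which all active validators use one probability. It determines which of them exist and states that the loss grows with the number of active validators. The game also has asymmetric equilibria, for which [1] gives necessary conditions and numerical plots. This leaves open how many equilibria there are, and which are best and worst.

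We answer these questions for $n\ge2$ identical validators with fixed deposits, under the bound on the verification cost in Assumption 3. Our contributions are:

1. We give a complete list and an exact count of the equilibria. Each asymmetric pattern with at least three active validators occurs at most twice, up to relabeling.
2. We prove that, for a fixed number $m\ge3$ of active validators, more unequal probabilities give a strictly smaller loss. The fully mixed symmetric equilibrium is the worst of all equilibria.
3. We identify the best equilibrium. It is either the symmetric one with the fewest active validators, or a specific asymmetric one in which *every* validator is active. Both cases occur.
4. We bound the ratio of the worst loss to the best, and the bound is sharp.

## 2 Related Works

Luu et al. [2] identified the verifier's dilemma. Li [3] and Landis [4] studied its consequences for optimistic mechanisms. Mamageishvili and Felten [5] analyzed a closely related game with a shared bounty. They computed its fully mixed symmetric equilibrium and showed that the attack probability there increases with the number of validators. More recently, Bahrani et al. [6] optimized payment rules for procuring proofs against an adversary, and Anchuri et al. [7] studied validation and attention rewards with Sybil identities. These two papers concern different games from ours.

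The closest work is [1], from which we take the model and the quantities $A,R,P_m,Q_m,\Gamma_m$. The following also come from that paper:

- active validators use at most two probabilities (their Lemma 2);
- an asymmetric equilibrium must satisfy an equation equivalent to our $H=R$ (their Lemma 7);
- the list and ranking of the symmetric equilibria (their Theorem 3).

We rederive these facts, since the last one rests on lemmas whose proofs are omitted in [1]. That paper also infers from its plots that asymmetry lowers the loss for a fixed number of active validators. We prove this. Its Observation 1, that the group with the higher probability is never the smaller group, does not hold in general (Example 1).

Comparing two coordinates of a symmetric function of Bernoulli probabilities is an idea of Hoeffding [8]. Gleser [9] refined Hoeffding's results by majorization. We use both ideas.

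## 3 Model

We use the multi-validator model of [1] with fixed deposits (the KYC scenario). There is one aggregator and there are $n\ge2$ validators. All choices are simultaneous and independent. As in that model, a validator cannot challenge without verifying.

### 3.1 Parameters

| Notation | Meaning |
|---|---|
| $Z$ | value of a finalized invalid block (fixed) |
| $S>0$ | deposit of the aggregator |
| $B\ge0$, $T\ge0$ | aggregator reward and total validator reward |
| $C>0$ | cost of verification |
| $\delta\in(0,1]$ | fraction of $S$ paid as a bounty |
| $f_pV\ge0$ | penalty of a free-rider when an attack is detected |

**Assumption 1.** $\delta S>T$.

**Assumption 2.** $Z>B$.

Both assumptions are from [1]. We put
$$A=\frac{B+S}{Z+S}\in(0,1),\qquad W=\ln\frac1A,\qquad R=\frac{T/n+f_pV}{\delta S}.$$

### 3.2 Payoff Matrix

Each entry gives the payoffs of the aggregator and of one validator. The number of verifiers is $N$.

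| | No attack | Attack, $N=0$ | Attack, $N\ge1$ |
|---|---|---|---|
| Free-rider | $(B,\,T/n)$ | $(Z,\,T/n)$ | $(-S,\,-f_pV)$ |
| Verifier | $(B,\,T/n-C)$ | impossible | $(-S,\,\delta S/N-C)$ |

Let $\beta$ be the attack probability, and let $\alpha_i$ be the probability that validator $i$ verifies. The system loss is $\mathcal L=\beta Z\prod_i(1-\alpha_i)$.

The aggregator's gain from attacking is $(Z+S)\big(\prod_i(1-\alpha_i)-A\big)$. Validator $i$'s gain from verifying is $\beta(\delta S\,G_i+f_pV)-C$, where
$$G_i=\int_0^1\prod_{r\ne i}(1-\alpha_rt)\,dt-R\prod_{r\ne i}(1-\alpha_r).\tag{1}$$
The integral is the expected bounty share of $i$, because $\int_0^1(1-t)^{N-1}dt=1/N$.

## 4 Equilibrium Analysis

All proofs are given in full in the Appendix. Integrals without limits are over $[0,1]$.

### 4.1 Balanced Profiles

The *intensity* of validator $i$ is $z_i=-\ln(1-\alpha_i)$. The aggregator is indifferent exactly when $\sum_iz_i=W$.

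**Definition 1.** A profile with $\sum_i z_i=W$ is *balanced* if $G_i=\max_rG_r$ for every active $i$. This maximum is its *level* $\lambda$.

Proposition 1 will identify balanced profiles with equilibria, a higher level meaning a smaller loss. The lemmas before it hold for every $W>0$ and $R\ge0$.

For $s\in[0,1]$ write
$$\phi(z)=\phi_s(z)=\ln(1-s+se^z).$$
Primes on $\phi$ denote derivatives in $z$. For $0<s<1$ we have $\phi(0)=0$, $0<\phi'<1$ and $\phi''=\phi'(1-\phi')>0$.

**Definition 2.** An *$m$-profile* has $m$ validators of intensity $W/m$, and the others free-ride. For real $m>0$ put $\bar\alpha_m=1-A^{1/m}$ and
$$P_m=\frac{1-A}{m\bar\alpha_m},\qquad Q_m=e^{W/m-W},\qquad \lambda_m=P_m-RQ_m,$$
$$\Gamma_m=\int(1-s)e^{(m-1)\phi(W/m)}ds,\qquad \Theta_m=\int(1-s)e^{(m-2)\phi(W/m)}ds.$$

Integration gives
$$\Gamma_m=\frac{1/A-1-m\bar\alpha_m}{m(m+1)}\cdot\frac{1-\bar\alpha_m}{\bar\alpha_m^2},\tag{2}$$
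which is the threshold of [1]. In particular $\Gamma_1=1/2$.

**Definition 3.** A *$(k,h)$-profile*, with $k,h\ge1$ and $k+h\le n$, has $k$ validators of intensity $u$ and $h$ of intensity $v$, where $0<u<v$ and $ku+hv=W$. The others free-ride. Put
$$\Pi(s)=e^{(k-1)\phi(u)+(h-1)\phi(v)},\qquad H=\int(1-s)\Pi\,ds,\qquad K=e^{u+v-W}\int s\,\Pi\,ds.$$

We also use these formulas for real $k,h>0$ and any $u,v\ge0$ with $ku+hv=W$. We write $H_{k,h}(u)$ for $H$ as a function of $u$.

**Lemma 1.** The balanced profiles are exactly:

- the $m$-profiles with $m=n$ or $R\le\Gamma_m$, whose level is $\lambda_m$;
- the $(k,h)$-profiles with $H=R$, whose level is $K$.

Thus the free-riders impose no further condition in the asymmetric case.

### 4.2 The Symmetric Case

The asymmetric analysis needs the monotonicity of $\Gamma_m$ in a weighted form.

**Lemma 2.** Let $g$ be continuous, positive and nondecreasing on $[0,1]$. Then
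$$m\mapsto\int(1-s)\,g(s)\,e^{(m-1)\phi(W/m)}ds$$
has positive derivative on $(0,\infty)$. In particular, $\Gamma_m$ is strictly increasing.

**Lemma 3.** If $m\ge1$ is an integer and $R\le\Gamma_m$, then $\lambda_m\ge\lambda_{m+1}$. Equality holds exactly when $m=1$ and $R=1/2$.

### 4.3 The Asymmetric Case

Since $H_{1,1}\equiv1/2$, the $(1,1)$-profiles are all balanced when $R=1/2$, with level $1/2$, and none is balanced otherwise.

For $m=k+h\ge3$, let $N_{k,h}$ be the number of roots of $H_{k,h}(u)=R$ in $(0,W/m)$. Put
$$\Lambda=\min_{[0,W/m]}H_{k,h},\qquad \mu^-=\min\{\Gamma_h,\Theta_m\},\qquad\mu^+=\max\{\Gamma_h,\Theta_m\}.$$

**Lemma 4.** For real $k,h\ge1$ with $k+h>2$, the function $H_{k,h}$ is strictly convex on $[0,W/k]$, and
$$N_{k,h}=\begin{cases}2&\text{if }\Lambda<R<\mu^-,\\ 1&\text{if }R=\Lambda<\mu^-,\ \text{ or if }R>\Lambda\text{ and }\mu^-\le R<\mu^+,\\ 0&\text{otherwise.}\end{cases}$$
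If $k\le h$, then $N_{k,h}=1$ for $\Theta_m<R<\Gamma_h$, and $N_{k,h}=0$ otherwise. In all cases, $N_{k,h}>0$ implies $1/2<R<\Gamma_{\max\{k,h\}}$.

For fixed $m$ and $0\le u<W/m<v$, the equations $k+h=m$ and $ku+hv=W$ determine real $k,h>0$. Write $\mathcal H_m(u,v)$ for the resulting value of $H$.

**Lemma 5.**

(a) $\mathcal H_m$ is strictly decreasing in each variable.

(b) Take two balanced profiles with $m\ge3$ active validators that are not relabelings of each other. Their intervals $[u,v]$ are strictly nested at both ends, where the $m$-profile counts as the point $W/m$. The wider interval has the strictly higher level.

(c) Every balanced profile has level at least $\lambda_n$. Equality holds only for the $n$-profile, unless $(n,R)=(2,1/2)$.

The next three lemmas locate the highest level. We write $a=1-e^{-u}$ and $b=1-e^{-v}$ for the two verification probabilities.

**Lemma 6.** Let $j\ge2$ and $h\ge1$ be integers, and let $k\ge1$ be real with $k+h>j$. Suppose $0<u<v$, $H=R\le\Gamma_j$ and $K\ge\lambda_j$. Then
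$$j\ge3,\qquad v>W/j,\qquad ka+hb<j\bar\alpha_j.$$

**Lemma 7.** Let $h\ge2$ be an integer and $\Gamma_h<R\le\Gamma_{h+1}$. For real $k\ge1$ we have $N_{k,h}\le1$. Suppose $N_{k_0,h}=1$. Then $k_0>h$, and $N_{k,h}=1$ for all $k\ge k_0$. Let $K(k)$ be the value of $K$ at the root. If $K(k_0)\ge\lambda_{h+1}$, then $K(k)$ is strictly increasing on $[k_0,\infty)$.

**Lemma 8.** Let $k>h\ge2$ be integers. There is a number $R^*\in[\Gamma_h,\Gamma_{h+1})$, depending only on $W,k,h$, with the following property. For $R\in(\Gamma_h,\Gamma_{h+1}]$, a balanced $(k,h)$-profile of level at least $\lambda_{h+1}$ exists if and only if $R\le R^*$. Its level equals $\lambda_{h+1}$ exactly when $R=R^*$.

Moreover, $R^*>\Gamma_h$ if $A^{-1/h}\le\frac{1-1/k}{1-1/h}$, or if $h=2$ and $k\ge1+A^{-1/2}$.

### 4.4 All Equilibria

If verification is very expensive, the aggregator may attack with certainty. The next assumption excludes exactly this possibility.

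**Assumption 3.** $C<\bar C:=\min\{\delta S-T/n,\ \delta S\lambda_n+f_pV\}$.

Since $Q_n\le P_n\le1$, the simpler condition $C<P_n(\delta S-T/n)$ suffices.

**Proposition 1.** Let Assumptions 1 and 2 hold. If $C<\bar C$, the Nash equilibria are exactly the balanced profiles together with
$$\beta=\frac{C}{\delta S\lambda+f_pV}\in(0,1),\qquad\text{and then}\qquad\mathcal L=\beta AZ.$$
If $C\ge\bar C$, there is an equilibrium with $\beta=1$ in which all validators use the same strategy, and no equilibrium has a larger loss.

We call the equilibria given by balanced profiles *$m$-NE* and *$(k,h)$-NE*. Uniqueness below is up to relabeling the validators.

**Theorem 1 (Main Theorem).** Let Assumptions 1–3 hold. Let $j$ be the least $m\in\{1,\dots,n\}$ such that $m=n$ or $R\le\Gamma_m$.

1. **All equilibria.** The equilibria are the $m$-NE for $j\le m\le n$ and, for each pair with $3\le k+h\le n$, exactly $N_{k,h}\le2$ different $(k,h)$-NE. If $R=1/2$, there is in addition a continuum of $(1,1)$-NE. For $R\ne1/2$, the number of equilibria with labeled validators is
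$$\sum_{m=j}^n\binom nm+\sum_{\substack{k,h\ge1\\3\le k+h\le n}}N_{k,h}\,\frac{n!}{k!\,h!\,(n-k-h)!}.$$

2. **Order.** The equilibria with $m\ge3$ active validators are totally ordered. A smaller low probability means a larger high probability and a strictly smaller loss. The $m$-NE has the largest loss among them.

3. **Worst equilibrium.** The $n$-NE has the largest loss among all equilibria. It is the only such equilibrium unless $(n,R)=(2,1/2)$.

4. **Best equilibrium.** If $j\le2$ or $n\le2j-2$, the $j$-NE has the smallest loss, uniquely so unless $R=1/2$. Otherwise, let $R^*\in[\Gamma_{j-1},\Gamma_j)$ be the threshold of Lemma 8 for $(k,h)=(n-j+1,\,j-1)$. The smallest loss is attained
   - only by the $(n-j+1,\,j-1)$-NE if $R<R^*$;
   - only by the $j$-NE if $R>R^*$;
   - by exactly these two if $R=R^*$.

*Proof (Sketch).* Parts 1–3 follow from Proposition 1 and Lemmas 1–5. For Part 4, Lemma 6 shows that a competitor of the $j$-NE has at most $j-1$ high validators. By Lemma 5, raising this number to $j-1$ lowers the loss. By Lemma 7, so does activating the free-riders. One competitor remains, and Lemma 8 compares it with the $j$-NE. ∎

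At $R=1/2$, the 1-NE, the 2-NE and all $(1,1)$-NE have equal losses. This is the one exception to the strict ranking stated in [1].

The asymmetric optimum is not confined to special values of $A$. By Lemma 8, for every $A$ and every $n\ge3+A^{-1/2}$, the $(n-2,2)$-NE is the unique best equilibrium for all $R$ in a nonempty interval just above $\Gamma_2$, whenever Assumptions 1–3 hold.

**Example 1.** Let $n=5$. Let three validators verify with probability $1/101$ and two with probability $1/3$. Then $A=(100/101)^3(2/3)^2$ and $\Pi(s)=(1+s/100)^2(1+s/2)$. The profile is balanced for $R=H\approx0.58751$. Since $\Gamma_2\approx0.58709$ and $\Gamma_3\approx0.6165$, we have $j=3$. The level is $K\approx0.4417$, while $\lambda_3\approx0.4401$. For $C<\bar C$, this equilibrium therefore has a smaller loss than every symmetric one. Its high group is the smaller group.

**Corollary 1.** Under Assumptions 1–3, over all Nash equilibria,
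$$\frac{\max\mathcal L}{\min\mathcal L}\le\frac{n(1-A^{1/n})}{1-A}<\frac{\ln(1/A)}{1-A}.$$
The first inequality is an equality when $R=0$.

## 5 Suggestion

The following advice applies under Assumptions 1–3.

**Evaluate security at the $n$-NE.** Its loss $CAZ/(\delta S\lambda_n+f_pV)$ bounds the loss of every equilibrium, including the asymmetric ones.

**Compare two assignments.** A protocol that recommends verification probabilities needs to compare only the $j$-NE and, if it exists, the $(n-j+1,\,j-1)$-NE. The second is found by solving one equation with a convex left side.

**Do not rely on coordination alone.** By Corollary 1, selecting an equilibrium reduces the loss by a factor of less than $\ln(1/A)/(1-A)$, whatever the number of validators. A larger reduction requires changing the parameters.

## Appendix

Throughout, $x=e^u-1$ and $y=e^v-1$. Strict inequalities between functions of $s$ are asserted for $0<s<1$.

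### The proof of Lemma 1

With $t=1-s$ we have $1-\alpha_rt=e^{\phi(z_r)-z_r}$. Hence (1) becomes
$$G_i=e^{z_i-W}\Big[\int e^{\sum_{r\ne i}\phi(z_r)}ds-R\Big].\tag{3}$$
Subtracting two instances of (1) gives
$$G_i-G_{i'}=(\alpha_i-\alpha_{i'})(I_{ii'}-R)\prod_{r\ne i,i'}(1-\alpha_r),\qquad I_{ii'}=\int(1-s)e^{\sum_{r\ne i,i'}\phi(z_r)}ds.$$
So a profile is balanced if and only if $I_{ii'}\ge R$ whenever $\alpha_i>\alpha_{i'}$, with equality when $\alpha_{i'}>0$.

If $\alpha_1>\alpha_2>\alpha_3>0$, then $I_{12}<I_{13}$, so the two cannot both equal $R$. Thus a balanced profile has at most two positive values.

In an $m$-profile, an active validator and a free-rider have $I_{ii'}=\Gamma_m$. This gives the stated condition. By (1) and (3), the level is
$$\lambda_m=e^{c-W}\Big[\int e^{(m-1)\phi(c)}ds-R\Big],\qquad c=W/m.\tag{4}$$

In a $(k,h)$-profile, a high and a low validator have $I_{ii'}=H$, so $H=R$ is necessary. For an active validator and a free-rider, the exponent in $I_{ii'}$ is $\ln\Pi$ plus one more positive term. So $I_{ii'}>H$, and $H=R$ is sufficient.

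Finally, if $H=R$, then $\int\Pi e^{\phi(z)}ds-R=e^z\int s\Pi\,ds$ for every real $z$. Therefore
$$K=e^{c-W}\Big[\int\Pi\,e^{\phi(u+v-c)}ds-R\Big]\qquad\text{for every real }c.\tag{5}$$
This also holds for real $k,h$ and for $u=0$. Taking $c=u$ in (5) and comparing with (3) shows that the level is $K$. ∎

### The proof of Lemma 2

First let $g=1$. Put $z=W/m$, $\eta=(e^W-1)/W$ and $\omega(z)=(1-e^{-z})/z=\int e^{-\theta z}d\theta$. Then (2) reads
$$\Gamma_m=\frac{\eta-\omega(z)}{W+z}\Big(\frac{z/2}{\sinh(z/2)}\Big)^2.$$
Both factors are positive, and the second decreases in $z$. The function $\omega$ is convex, with $\omega(0)=1$ and $\omega'(0)=-1/2$. So the derivative of the first factor has numerator
$$-W\omega'(z)+\big(\omega(z)-z\omega'(z)\big)-\eta\le W/2+1-\eta<0.$$
Hence $d\Gamma_m/dm>0$.

For general $g$, the derivative equals $\int g\chi\,ds$, where
$$\chi(s)=(1-s)e^{(m-1)\phi(z)}\big[\phi(z)-(1-1/m)z\phi'(z)\big].$$
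We have just shown that $\int\chi>0$. With $q=(e^z-1)s$, the ratio $\phi(z)/\phi'(z)$ is a positive constant times $(1+q)\ln(1+q)/q$, which increases in $s$. So there is $s_0\in[0,1]$ with $\chi\le0$ on $(0,s_0)$ and $\chi\ge0$ on $(s_0,1)$. Thus $\int g\chi\ge g(s_0)\int\chi>0$. ∎

### The proof of Lemma 3

The difference $\lambda_m-\lambda_{m+1}$ is affine in $R$, with slope $Q_{m+1}-Q_m<0$. It therefore suffices to consider $R=\Gamma_m$.

For $(k,h,u,v)=(1,m,0,W/m)$ we then have $H=R$. By (5) with $c=v$ and by (4), $K=\lambda_m$. Now apply (5) with $c=W/(m+1)$. The exponent in the integrand is
$$(m-1)\phi(W/m)+\phi(W/m-c).$$
Its $m$ arguments have mean $c$. By Jensen's inequality it is at least $m\phi(c)$, strictly so for $m\ge2$ and with equality for $m=1$. Comparison with (4) for $m+1$ finishes the proof. ∎

### The proof of Lemma 4

Since $v=(W-ku)/h$ is affine in $u$ and $k+h>2$, the function $\ln\Pi(s)$ is strictly convex in $u$. Hence so is $H_{k,h}$. Its values at $0$, $W/m$ and $W/k$ are $\Gamma_h$, $\Theta_m$ and $\Gamma_k$.

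The formula for $N_{k,h}$ counts the interior solutions for a strictly convex function with end values $\Gamma_h$ and $\Theta_m$. Strict convexity on $[0,W/k]$ and Lemma 2 give $R<\Gamma_{\max\{k,h\}}$ at a root. Also $R>1/2$ there, because $\Pi>1$.

Finally,
$$H_{k,h}'(u)=k\int(1-s)\Pi\,\big[(1-1/k)\phi'(u)-(1-1/h)\phi'(v)\big]ds.\tag{6}$$
If $k\le h$, this is at most $0$ at $u=v=W/m$. So $H_{k,h}$ is strictly decreasing on $[0,W/m]$. ∎

### The proof of Lemma 5

(a) Here $h=(W-mu)/(v-u)$ and $k=m-h$. For fixed $v$, convexity of $\phi$ gives
$$\partial_u\ln\Pi=(k-1)\phi'(u)-k\,\frac{\phi(v)-\phi(u)}{v-u}<-\phi'(u)<0.$$

For fixed $u$, substitute $\sigma=se^u/(1+xs)$. Then
$$1+xs=\frac1{1-a\sigma},\qquad 1-s=\frac{1-\sigma}{1-a\sigma},\qquad ds=\frac{e^{-u}d\sigma}{(1-a\sigma)^2},$$
and $\phi_s(v)-\phi_s(u)=\phi_\sigma(v-u)$. Therefore
$$\mathcal H_m(u,v)=e^{-u}\int(1-\sigma)(1-a\sigma)^{-m-1}\,e^{(h-1)\phi_\sigma((W-mu)/h)}\,d\sigma.$$
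By Lemma 2, with $W-mu$ in place of $W$, this strictly increases with $h$. It thus strictly decreases with $v$.

(b) Two asymmetric balanced profiles both satisfy $\mathcal H_m(u,v)=R$, so (a) forces strict nesting. The point $c=W/m$ is interior to both intervals.

To a $(k,h)$-profile attach the vector $\mathbf w\in\mathbb R^{m-1}$ with $k-1$ entries $u$, $h-1$ entries $v$, and one entry $u+v-c\in(u,v)$. To the $m$-profile attach $(c,\dots,c)$. By (4) and (5), in either case the entries sum to $W-c$ and the level is
$$e^{c-W}\Big[\int e^{\sum_i\phi(w_i)}ds-R\Big].$$

Let $[u,v]$ be the wider interval, and consider the polytope of vectors in $[u,v]^{m-1}$ with sum $W-c$. A vertex has at most one entry in $(u,v)$. Since the sum is fixed, the vertices are exactly the permutations of the wider profile's vector.

The other profile's vector has all of its $m-1\ge2$ entries in $(u,v)$, so it lies in the polytope and is not a vertex. The function $\sum_i\phi(w_i)$ is symmetric and strictly convex, so it is strictly smaller there. The level is then strictly smaller too.

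(c) For symmetric profiles, use Lemmas 2 and 3. An asymmetric profile with $m\ge3$ has $R<\Gamma_m$ by Lemma 4, so the $m$-profile is balanced. By (b), its level exceeds $\lambda_m\ge\lambda_n$. A balanced $(1,1)$-profile has $R=1/2$ and level $1/2=\lambda_2$, which exceeds $\lambda_n$ if $n\ge3$. ∎

### The proof of Lemma 6

Let $c=W/j$. Then $u<W/(k+h)<c$. By (4) and (5), the hypothesis $K\ge\lambda_j$ rules out the inequality
$$(k-1)\phi(u)+(h-1)\phi(v)+\phi(u+v-c)<(j-1)\phi(c)\qquad(0<s<1).\tag{7}$$
The weighted sum of the arguments on the left is $(j-1)c$. We use the chord bound $\phi(z)\le(z/c)\phi(c)$ for $z\in[0,c]$, which is strict for $0<z<c$.

*Step 1: $v>c$.* Suppose first that $v\le c\le u+v$. Then all arguments in (7) lie in $[0,c]$. One with positive weight lies in $(0,c)$: it is $u$ or $v$ if $v<c$, and it is $u+v-c$ if $v=c$. The chord bound gives (7), a contradiction.

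Suppose next that $u+v<c$. Since $\phi(c)-c<0$, the chord bound gives
$$\ln\Pi-(W-u-v)\le\frac{W-u-v}{c}\big(\phi(c)-c\big)<(j-1)\big(\phi(c)-c\big).$$
Hence
$$K<e^{c-W}\int s\,e^{(j-1)\phi(c)}ds=e^{c-W}\Big[\int e^{(j-1)\phi(c)}ds-\Gamma_j\Big]\le\lambda_j,$$
again a contradiction.

*Step 2: $j\ge3$.* If $j=2$, then $v>W/2$ forces $h=1$ and $k>1$. The arguments with positive weight in (7) are $u$ and $u+v-c=c-(k-1)u$. Both lie in $(0,c)$, so the chord bound gives (7), a contradiction.

*Step 3: $kx+hy>j\xi$, where $\xi=e^c-1$.* Suppose not. Let $D(s)=k\phi(u)+h\phi(v)-j\phi(c)$, so that $D(0)=D(1)=0$ and
$$\frac{dD}{ds}=\frac{kx}{1+xs}+\frac{hy}{1+ys}-\frac{j\xi}{1+\xi s}.$$
Over the common positive denominator, the numerator is a quadratic in $s$. Its leading coefficient is $(k+h-j)xy\xi>0$, and its value at $0$ is at most $0$. So on $s>0$ it changes sign at most once, from negative to positive. As $D(0)=D(1)=0$, it follows that $D<0$ on $(0,1)$.

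Since $u<c<v$, convexity gives $\phi(u+v-c)+\phi(c)\le\phi(u)+\phi(v)$. Together with $D<0$, this yields (7), a contradiction.

*Step 4.* Integrate the identity
$$\frac{d}{ds}\big[(1+xs)^k(1+ys)^h\big]=\Pi\,\big[kx(1+ys)+hy(1+xs)\big]$$
over $[0,1]$, and use (5) with $u$ and then $v$ in place of $c$. This gives
$$1-A=K(ka+hb)+RA(kx+hy).$$
The definition of $\lambda_j$ gives $1-A=\lambda_j\,j\bar\alpha_j+RA\,j\xi$. Since $R=H>0$, Step 3 implies
$$K(ka+hb)<\lambda_j\,j\bar\alpha_j\le Kj\bar\alpha_j.$$
Dividing by $K>0$ completes the proof. ∎

### The proof of Lemma 7

Since $H_{k,h}(0)=\Gamma_h<R$, strict convexity allows at most one root, and $H_{k,h}'>0$ there. Lemmas 2 and 4 give $k_0>h\ge2$.

Use the coordinates $(k,\kappa)$, where $u=\kappa/k$ and $v=(W-\kappa)/h$. Let $\kappa_0$ be the root for $k_0$. At fixed $\kappa_0$, the value $H$ increases with $k$. This is Lemma 2 with $\kappa_0$ in place of $W$ and $g=e^{(h-1)\phi(v)}$. So for each $k\ge k_0$ there is a root $\kappa(k)\in(0,\kappa_0]$, and it has $u<v$. By the implicit function theorem it is smooth in $k$.

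It remains to prove that $dK/dk>0$ at every $k\ge k_0$ with $K(k)\ge\lambda_{h+1}$. This implies that $K$ stays at least $\lambda_{h+1}$ and is strictly increasing.

*Step 1: the derivative.* Put $\psi=u\phi'(u)-\phi(u)\ge0$. Then
$$\partial_\kappa\ln\Pi=(1-1/k)\phi'(u)-(1-1/h)\phi'(v),\qquad\partial_k\ln\Pi=(u/k)\phi'(u)-\psi.$$
Define
$$X=\int\frac{s(1-s)\Pi}{1+xs}ds,\qquad Y=\int\frac{s(1-s)\Pi}{1+ys}ds,\qquad\rho=\frac{(1-1/h)e^vY}{(1-1/k)e^uX},$$
$$\varepsilon_0=\frac{k}{ue^uX}\int(1-s)\Pi\psi\,ds,\qquad\varepsilon_1=\frac{k}{uX}\int s\Pi\psi\,ds.$$
We have
$$\int(1-s)\Pi\phi'(u)\,ds=e^uX,\qquad\int s\Pi(1-\phi'(u))\,ds=X,$$
and likewise for $v$ and $Y$. Also $K=\int s\,\Pi(s)/\Pi(1)\,ds$, and at $s=1$ we have $\phi'=1$ and $\psi=0$. Differentiation therefore gives
$$\begin{aligned}\partial_\kappa H&=(1-1/k)e^uX(1-\rho),&\Pi(1)\,\partial_\kappa K&=-(1-1/k)X(1-\rho e^{u-v}),\\ \partial_kH&=(u/k)e^uX(1-\varepsilon_0),&\Pi(1)\,\partial_kK&=-(u/k)X(1+\varepsilon_1).\end{aligned}\tag{8}$$
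Since $\partial_\kappa H>0$, we have $0<\rho<1$. Along $H=R$ we have $d\kappa/dk=-\partial_kH/\partial_\kappa H$, so
$$\Pi(1)\frac{dK}{dk}=\frac{uX}{k}\Big[(1-\varepsilon_0)\,\frac{\rho}{1-\rho}\,(1-e^{u-v})-(\varepsilon_0+\varepsilon_1)\Big].\tag{9}$$

*Step 2: the negative term.* Since $(\ln\phi'')'=1-2\phi'>-1$, we have $\phi''(z)\le e^{u-z}\phi''(u)$ for $z\le u$. Hence
$$\psi=\int_0^uz\phi''(z)\,dz\le(e^u-1-u)\,\phi''(u)\le\frac{ux}{2}\cdot\frac{s(1-s)e^u}{(1+xs)^2}.$$
It follows that
$$\varepsilon_0+\varepsilon_1=\frac{k}{ue^uX}\int(1+xs)\Pi\psi\,ds\le\frac{kx}{2}.\tag{10}$$

*Step 3: the positive term.* Lemma 6 with $j=h+1$ gives
$$ka+hb<(h+1)\bar\alpha_{h+1}<(h+1)b.$$
So $ka<b<1$. Since $x=a/(1-a)$, we obtain
$$x<\frac1{k-1},\qquad 1-e^{u-v}=\frac{b-a}{1-a}>(k-1)x.$$
The first inequality and (10) give $1-\varepsilon_0>\frac{k-2}{2(k-1)}$.

Since $\phi'(v)\ge\phi'(u)$, we have $e^vY\ge e^uX$. With $h\ge2$, this gives $\rho\ge\frac{k}{2(k-1)}$, and so $\frac{\rho}{1-\rho}\ge\frac{k}{k-2}$.

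The positive term in the bracket of (9) therefore exceeds
$$\frac{k-2}{2(k-1)}\cdot\frac{k}{k-2}\cdot(k-1)x=\frac{kx}{2}.$$
By (10), $dK/dk>0$. ∎

### The proof of Lemma 8

Let $m=k+h$. By Lemma 4, for $R\in(\Gamma_h,\Gamma_{h+1}]$ the root exists exactly on the interval
$$J=\{R\in(\Gamma_h,\Gamma_{h+1}]:R<\Theta_m\}.$$
It is unique and smooth in $R$. Put $F(R)=K-\lambda_{h+1}$ on $J$. By (8) and $\Pi(1)=e^{W-u-v}$,
$$\frac{dK}{dR}=\frac{\partial_\kappa K}{\partial_\kappa H}=-e^{v-W}\,\frac{1-\rho e^{u-v}}{1-\rho}<-e^{v-W}.$$
Wherever $F\ge0$, Lemma 6 gives $v>W/(h+1)$. At such points $F'<-e^{v-W}+Q_{h+1}<0$.

Suppose $J$ is nonempty. We claim that $v<W/(h+1)$ near its right end, so that $F<0$ there by Lemma 6.

- If $\Theta_m\le\Gamma_{h+1}$, then $v\to W/m<W/(h+1)$ as $R\uparrow\Theta_m$.
- Otherwise the right end is $R=\Gamma_{h+1}$. There Lemma 5(a) gives $\Gamma_{h+1}=\mathcal H_m(u,v)<\mathcal H_m(0,v)=\Gamma_{W/v}$, and Lemma 2 gives $v<W/(h+1)$.

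Consequently, either $F$ is nowhere nonnegative, or it has exactly one zero, which is below $\Gamma_{h+1}$, and is positive before it and negative after it. In the first case, which includes $J=\emptyset$, set $R^*=\Gamma_h$. In the second, let $R^*$ be the zero.

Now suppose $H_{k,h}'(0)\ge0$. Then $H_{k,h}$ is strictly increasing, $J$ is nonempty, and $u\to0$ as $R\downarrow\Gamma_h$. So $F$ tends to the value of $\lambda_h-\lambda_{h+1}$ at $R=\Gamma_h$. This is positive by Lemma 3, and hence $R^*>\Gamma_h$.

It remains to check that each stated condition gives $H'_{k,h}(0)\ge0$. At $u=0$ we have $\phi'(u)=s$ and $\phi'(v)\le se^v=sA^{-1/h}$. So the first condition makes (6) nonnegative. For $h=2$, direct integration of (6) gives $H_{k,2}'(0)=(k-1-A^{-1/2})/12$, which handles the second. ∎

### The proof of Proposition 1

If $\beta=0$, every validator free-rides, and the aggregator prefers to attack. So every equilibrium has $\beta>0$. Its total intensity $W'$ then satisfies $W'\le W$, with equality if $\beta<1$. In particular, every $\alpha_i<1$.

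If $W'>0$, the active validators have gain zero and the others have gain at most zero. The profile is therefore balanced for the total $W'$, and
$$\beta(\delta S\lambda+f_pV)=C.\tag{11}$$

Let $\lambda_n(W')$ be the value of (1) when all validators use $\alpha=1-e^{-W'/n}$. Its derivative in $\alpha$ is
$$(n-1)(1-\alpha)^{n-2}\Big[R-\int t\Big(\frac{1-\alpha t}{1-\alpha}\Big)^{n-2}dt\Big].$$
The bracket is nonincreasing in $\alpha$, so $\lambda_n(\cdot)$ attains its minimum over $[0,W]$ at an endpoint. Since $\lambda_n(0)=1-R$, this gives
$$\bar C=\min_{0\le W'\le W}\big(\delta S\lambda_n(W')+f_pV\big).$$

Suppose $C<\bar C$. By Lemma 5(c), every balanced profile with total $0<W'\le W$ has $\delta S\lambda+f_pV>C$. So (11) forces $\beta<1$ and hence $W'=W$. The case $W'=0$ is impossible, because then $\beta=1$ and verifying gains $\delta S-T/n-C>0$. Conversely, a balanced profile of total $W$, with $\beta$ given by (11), satisfies every best-response condition.

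Suppose $C\ge\bar C$. If $C\ge\delta S-T/n$, then $\beta=1$ with no active validator is an equilibrium. Its loss $Z$ is the largest possible.

Otherwise, let $W_0\in(0,W]$ be the least total with $\delta S\lambda_n(W_0)+f_pV=C$. The $n$-profile of total $W_0$, with $\beta=1$, is an equilibrium with loss $e^{-W_0}Z$. An equilibrium with $W'<W_0$ would have $\beta=1$ and $W'>0$. By Lemma 5(c) it would have $\delta S\lambda+f_pV>C$, contradicting (11). So every equilibrium has loss at most $e^{-W_0}Z$. ∎

### The proof of Theorem 1

By Proposition 1, the equilibria are the balanced profiles, and the loss strictly decreases with the level. Part 1 follows from Lemmas 1, 2 and 4 and the description of the $(1,1)$-profiles. Parts 2 and 3 are Lemma 5(b) and (c).

For Part 4, first let $R=1/2$. Then $j=1$, and the only asymmetric profiles are the $(1,1)$-profiles. Their level is $1/2=\lambda_1$, so Lemma 3 gives the claim.

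Now let $R\ne1/2$. If $j=n$, then $R>\Gamma_{n-1}$, and by Lemmas 1 and 4 the $n$-NE is the only equilibrium. So assume $j<n$, which gives $R\le\Gamma_j$.

Take a balanced profile, other than the $j$-profile, with level at least $\lambda_j$. By Lemma 3 it is a $(k,h)$-profile, and $m=k+h\ge3$. Lemma 4 gives $2\le j\le\max\{k,h\}<m$. Lemma 6 gives $j\ge3$ and $v>W/j$. Since $hv<W$, we get $h\le p:=j-1$. Note that $\Gamma_p<R\le\Gamma_{p+1}$.

If $h<p$, put $v'=u+(W-mu)/p$, which lies in $(W/m,v)$. By Lemma 5(a),
$$H_{m-p,p}(u)=\mathcal H_m(u,v')>R>\Gamma_p=H_{m-p,p}(0).$$
So there is a balanced $(m-p,p)$-profile whose low intensity is less than $u$. By Lemma 5(b), its level is strictly higher than that of the original profile.

In either case we have a balanced $(m-p,p)$-profile of level at least $\lambda_j$. By Lemma 7, $m-p>p$, so $n\ge2j-1$. The same lemma shows that the balanced $(n-p,p)$-profile exists and is unique, and that its level is strictly higher if $m<n$.

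We have shown that a competitor of the $j$-NE can exist only if $j\ge3$ and $n\ge2j-1$. Moreover, every competitor either is the $(n-j+1,\,j-1)$-NE or has strictly larger loss than it. Lemma 8 completes the proof. ∎

### The proof of Corollary 1

Write $P=P_n$, $Q=Q_n$, $f=f_pV/(\delta S)$ and $\tau=T/(n\delta S)$. Then $R=f+\tau$ and $Q\le P\le1$. Assumption 1 gives $\tau\le1/2$. By Proposition 1 and Theorem 1, it suffices to show that every level $\lambda$ satisfies
$$P(\lambda+f)\le\lambda_n+f=P-\tau Q+f(1-Q).$$

Let $i$ be a validator of largest intensity, and let $q=\prod_{r\ne i}(1-\alpha_r)=e^{z_i-W}\in[Q,1]$. The integrand in (1) is convex in $t$, so
$$\lambda+f\le\gamma(q):=\frac{1+q}{2}-\tau q+f(1-q).$$
Since $\gamma$ is affine, it is enough to check the two endpoints:
$$\lambda_n+f-P\gamma(1)=\tau(P-Q)+f(1-Q)\ge0,$$
$$\lambda_n+f-P\gamma(Q)=\tfrac12P(1-Q)-\tau Q(1-P)+f(1-Q)(1-P)\ge0.$$
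The second line uses $\tau\le1/2$, $Q\le P$ and $1-P\le1-Q$.

The ratio is therefore at most $1/P=n(1-e^{-W/n})/(1-A)<W/(1-A)$. If $R=0$, then $f=0$, $\lambda_1=1$ and $\lambda_n=P$. The $n$-NE and the 1-NE then attain the ratio $1/P$. ∎
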